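# Event-based Consensus on Directed Graphs: Linear Error with Constant Weights, Loss of Safety Under Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-based consensus, an agent can compare the values it receives either with its current state or with the state it last transmitted. We determine how this choice affects accuracy and safety for the three resilient update rules of Wang and Ishii, whose known error bounds are all exponential in the number $N$ of regular agents. For their two main protocols, the error can be exponential even with constant weights and no attack. The third rule is the standard one in conventional event-based consensus. With constant weights and neither attacks nor filtering, we prove that its error is $O(Nc_0/\gamma)$ on every directed graph with a spanning tree. Here $c_0$ is the limiting triggering threshold and $\gamma$ is a lower bound on the self-weights. The order in $N$ is optimal. The proof rests on a sharp $O(N/\gamma)$ bound for the total variation of the sequence of powers of a stochastic matrix. We also show that the third rule is not resilient when $c_0>0$. On suitable robust graphs, one malicious agent whose values are always discarded can drive the regular agents to infinity or force an exponentially large error.

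## I. Introduction

Multi-agent systems that coordinate over a shared channel must economize on communication and tolerate misbehaving members. Event-triggered schemes address the first need by letting an agent broadcast only after its state has moved by more than a threshold [2]–[5]. Mean subsequence reduced (MSR) algorithms address the second by letting it discard the most extreme values that it receives [6], [7].

Wang and Ishii [1] combined the two mechanisms. Each agent then holds two versions of its own state, the current one and the one last transmitted, and it may use either in its update. This led to Protocols 1 and 2 of [1], and to a third rule in [1, Remark 1], which we call Protocol 3. The last is the discrete-time form of the standard controller of [3], [4], with MSR filtering added.

For $N$ regular agents, weights at least $\gamma$, and limiting threshold $c_0$, the three error bounds in [1] all grow roughly as $c_0\gamma^{-N}$. The bound for Protocol 3 is the largest. The exponential growth is attributed there to the analysis needed for malicious agents, and it persists in the multi-hop extension [8]. A different approach, based on ternary control, is taken in [9].

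We ask whether the three rules really behave alike. The following table gives the answer for fixed $\gamma\le 1/3$ and $c_0>0$.

| | Worst-case error with constant weights, no attack and no filtering | Safety under attack on robust graphs |
|---|---|---|
| Protocols 1 and 2 | exponential in $N$ (Proposition 1) | holds [1] |
| Protocol 3 | linear in $N$ (Theorem 2) | can fail (Theorem 3) |

Under attack, the error of Protocol 3 can also be exponential (Theorem 4). No rule interpolating between Protocols 1 and 3 has the good properties of both.

The main step is an inequality for matrices. If $P$ is an $N\times N$ stochastic matrix with diagonal entries at least $\gamma$, then
$$\sum_{t\ge0}\|P^{t+1}-P^t\|_\infty\le CN/\gamma$$
for an absolute constant $C$, and this is sharp in both $N$ and $\gamma$ (Theorem 1). No symmetry, balance, irreducibility or lower bound on the off-diagonal entries is needed. To our knowledge the inequality is new. Our value of $C$ is very large, so the result settles the growth rate but is not a numerical design rule.

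Earlier bounds for the standard controller are spectral. For undirected graphs, [4] obtains the radius $\sqrt N\,\|L\|_2\,c_0/\lambda_2$, where $L$ is the Laplacian and $\lambda_2$ is the algebraic connectivity. Weight-balanced digraphs are treated in [5]. Such bounds are good for well-connected networks, but they are not uniform in the weights. On general digraphs, the spectral gap can be exponentially small even when all weights are bounded below.

Our reduction of the error to the sum above follows the work of Frasca et al. on quantized consensus [10], which then proceeds spectrally. The question of which own state to use appears for quantized gossip in [11], and a related sum governs rounding errors in load balancing [12]. The general peak-gain bound of Boyd and Doyle [13] multiplies the $H_\infty$ norm by the system order. It cannot give a linear bound here, since that norm is already of order $N$ on a directed ring. Our proof is guided by the principle that a Markov chain needs many states to keep time accurately. Classical forms of this principle are due to Dmitriev and Dynkin [14] and to Aldous and Shepp [15].

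Section II sets up the problem. Sections III and IV treat networks without and with attacks, respectively. Section V works through an example, and Section VI lists open questions.

## II. Problem formulation

### A. Preliminaries on graphs and matrices

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph. The *neighbors* of a node are the nodes from which it receives messages. The graph has a spanning tree if some node has a path to every other node.

**Definition 1** ([6]). For $\mathcal S\subseteq\mathcal V$, let $\mathcal X^r_{\mathcal S}$ be the set of nodes of $\mathcal S$ with at least $r$ neighbors outside $\mathcal S$. The graph is *$(r,s)$-robust* if all disjoint nonempty $\mathcal V_1,\mathcal V_2\subseteq\mathcal V$ satisfy
$$\mathcal X^r_{\mathcal V_1}=\mathcal V_1,\quad\text{or}\quad\mathcal X^r_{\mathcal V_2}=\mathcal V_2,\quad\text{or}\quad|\mathcal X^r_{\mathcal V_1}|+|\mathcal X^r_{\mathcal V_2}|\ge s .$$

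We use two facts from [6]. A complete graph on at least $2F+1$ nodes is $(F+1,F+1)$-robust. Also, $(r,s)$-robustness is preserved by adding edges, and by adding a node with at least $r+s-1$ neighbors.

Throughout, $\|\cdot\|$ is the maximum norm for vectors and the induced norm (maximum absolute row sum) for matrices. Stochastic means row-stochastic.

### B. Event-based protocols

The nodes consist of a set $\mathcal R$ of $N$ regular agents and at most $F$ malicious agents. Regular agent $i$ has state $x_i(k)$ and last transmitted value $\hat x_i(k)$, with $\hat x_i(0)=x_i(0)$. Transmissions follow
$$
\hat x_i(k+1)=\begin{cases}x_i(k+1)&\text{if } |x_i(k+1)-\hat x_i(k)|>c_0+c_1e^{-\alpha k},\\ \hat x_i(k)&\text{otherwise,}\end{cases}\tag{1}
$$
where $c_0>0$, $c_1\ge0$ and $\alpha>0$.

At each step, agent $i$ compares the values $\hat x_j(k)$ of its neighbors with a *reference*. It discards the $F$ largest of those strictly above the reference, or all of them if there are fewer than $F$. It does the same with the smallest values strictly below the reference. The remaining neighbors form $\mathcal M_i(k)$.

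For $0\le\theta\le1$, consider the update
$$
x_i(k+1)=x_i(k)+\sum_{j\in\mathcal M_i(k)}a_{ij}(k)\bigl(\hat x_j(k)-(1-\theta)x_i(k)-\theta\hat x_i(k)\bigr).\tag{2}
$$
*Protocol 1* is the case $\theta=0$, and *Protocol 3* is the case $\theta=1$. *Protocol 2* is
$$
x_i(k+1)=\hat x_i(k)+\sum_{j\in\mathcal M_i(k)}a_{ij}(k)\bigl(\hat x_j(k)-\hat x_i(k)\bigr).\tag{3}
$$
The reference is $x_i(k)$ in Protocol 1 and $\hat x_i(k)$ in Protocol 2. For $\theta>0$ we consider both choices.

The weights of retained neighbors are positive, and so is the self-weight $a_{ii}(k)=1-\sum_{j\in\mathcal M_i(k)}a_{ij}(k)$. In [1], all of these are at least some $\gamma\in(0,1/2]$.

### C. Adversary model and performance criteria

A malicious agent may transmit any value at any time, but it sends the same value to all its recipients. Put
$$V(k)=\max_{i\in\mathcal R}x_i(k)-\min_{i\in\mathcal R}x_i(k).$$

**Definition 2.** The *consensus error* of a trajectory is $\limsup_{k\to\infty}V(k)$. A protocol is *safe* on a network if the regular states remain in a bounded interval determined by their initial values, whatever the malicious agents do.

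Protocols 1 and 2 are safe on $(F+1,F+1)$-robust graphs [1, Theorems 1 and 2].

## III. Accuracy in the absence of attacks

In this section $F=0$, so nothing is discarded, and the weights are constant. We write $P=(a_{ij})$ and $L=I-P$.

### A. Protocols 1 and 2

The worst-case graph in [1, Remark 2] has agents with zero self-weight. The following variant meets the lower bound on all weights and also covers Protocol 1.

**Proposition 1.** *Let $F=0$, $N\ge3$, $0<\gamma\le1/3$ and $q=(1-\gamma)/\gamma$. There is a graph with a spanning tree and constant weights, all at least $\gamma$, with the following property. For each $\theta<1$, some trajectory of (2) has consensus error at least $\bigl((1-\theta)q^{N-2}-1\bigr)c_0$. Some trajectory of Protocol 2 has error at least $(q^{N-2}-1)c_0$.*

*Proof.* Node $N$ has no neighbors, and node 1 gives weight $1-\gamma$ to node 2. Each node $i$ with $2\le i<N$ gives weight $\gamma$ to node $i+1$ and weight $1-2\gamma$ to node 1. Start from $x_1=0$ and $x_i=(1-\theta)q^{i-2}c_0$ for $i\ge2$, taking $\theta=0$ for Protocol 2.

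Since $\gamma(q-1)=1-2\gamma$, the nodes $i\ge2$ do not move as long as node 1 is silent. Under (2),
$$x_1(k+1)=(1-\kappa)x_1(k)+\kappa c_0,\qquad\kappa=(1-\gamma)(1-\theta).$$
Under (3), $x_1(k+1)=(1-\gamma)c_0$. In both cases $x_1$ stays in $[0,c_0]$, so no event ever occurs, and $V(k)\ge x_N(0)-c_0$. ∎

### B. Protocol 3

Define
$$d(t)=\|P^tL\|,\qquad \Lambda(P)=\sum_{t\ge0}d(t).$$

**Theorem 1.** *Let $0<\gamma\le1/2$. Every $N\times N$ stochastic matrix $P$ with diagonal entries at least $\gamma$ satisfies*
$$\Lambda(P)\le CN/\gamma,\qquad C=2^{40}.$$
*For each $N\ge2$, some such matrix has $\Lambda(P)\ge N/(2\pi\gamma)$.*

The proof is in Section III-C. We first derive the consequence for consensus.

**Theorem 2.** *Consider Protocol 3 with $F=0$, constant weights, and self-weights at least $\gamma\in(0,1/2]$.*

1. *On every directed graph, $\|x(k)-P^kx(0)\|\le CN(c_0+c_1)/\gamma$ for all $k$.*
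2. *If the graph has a spanning tree, the consensus error is at most $2CNc_0/\gamma$.*
3. *If $N$ is even and $c_1<c_0$, the directed ring with weights $1/2$ has a trajectory with consensus error at least $Nc_0$.*

*Proof.* Let $e=\hat x-x$. Then $e(0)=0$, and (1) gives $\|e(k+1)\|\le c_0+c_1e^{-\alpha k}$. The update reads $x(k+1)=Px(k)-Le(k)$, so
$$\|x(k)-P^kx(0)\|\le\sum_{t=0}^{k-1}d(t)\,\|e(k-1-t)\|.$$
Theorem 1 gives 1). By dominated convergence, the upper limit of the right-hand side is at most $\Lambda(P)c_0$. With a spanning tree and a positive diagonal, $P^kx(0)$ tends to a vector with equal entries. This gives 2).

For 3), index the ring modulo $N$, let $i-1$ be the neighbor of $i$, and take $x_i(0)=2c_0\min(i,N-i)$ for $0\le i<N$. Adjacent values differ by exactly $2c_0$. In the first step each agent moves by $c_0$ and stays silent. After the second step $x_i(2)=x_{i-1}(0)$, and every agent transmits. The profile therefore rotates forever, and $V(k)=Nc_0$ for even $k$. ∎

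The difference from Protocols 1 and 2 is that the triggering errors enter Protocol 3 only through $L$. They are therefore weighted by the increments of $P^t$, whose sum stays small even when $P^t$ converges very slowly.

### C. Proof of Theorem 1

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $P$. We split $\Lambda(P)$ into time scales. Apart from an initial range controlled by $\gamma$, we charge each relevant scale to an increment of one of two monotone traces, both bounded by $N$.

The sequence $d$ is nonincreasing, $d(0)\le2$, and
$$\|P^{2t}L^2\|\le d(t)^2.\tag{4}$$
Because the diagonal is positive, 1 is the only eigenvalue of $P$ on the unit circle. It is semisimple because the powers of $P$ are bounded. Hence $d(t)$ decays geometrically, and all the sums below are finite.

We will use the following construction twice. Given an integer $h\ge0$, choose a node $i$ and a vector $g$ with $\|g\|\le1$ and $(P^hLg)_i=d(h)$. Start the chain at $i$ and put
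$$u_v=P^{h+1-v}g\quad(0\le v\le h+1),$$
$$w_v=u_{v+1}-u_v=P^{h-v}Lg\quad(0\le v\le h).$$
Then $M_v=u_v(X_v)$ is a martingale bounded by 1. With $W_v=w_v(X_v)$ and $\sigma_v^2=\mathbb E(M_v-M_{v-1})^2$, we have
$$\sum_{v=1}^{h+1}\sigma_v^2\le1,\qquad \mathbb E W_v=d(h)\quad(0\le v\le h).\tag{5}$$

**Lemma 1.** *For all $h\ge0$, we have $d(h)\le(\gamma(h+1))^{-1/2}$.*

*Proof.* Given $X_v$, the chain stays put with probability at least $\gamma$, and in that case $M_{v+1}-M_v=W_v$. Thus $\sigma_{v+1}^2\ge\gamma\,\mathbb EW_v^2\ge\gamma d(h)^2$. Sum over $0\le v\le h$ and use (5). ∎

For $s>0$, define the stochastic matrix
$$R_s=s(sI+L)^{-1}=\frac{s}{1+s}\sum_{r\ge0}(1+s)^{-r}P^r,$$
and let $\rho(s)=\operatorname{tr}R_s\in[0,N]$. This trace is known as the mean number of roots of a random spanning forest [16], though we do not use that interpretation.

**Lemma 2.** *The function $\rho$ is nondecreasing, and for all $s>0$ and $t\ge0$,*
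$$d(2t)\le\frac{8s}{3}\bigl(\rho(4s)-\rho(s)\bigr)+\frac{5}{4s}\,d(t)^2.$$

*Proof.* Let $\zeta_j\ge0$ be the hitting time of $j$. The strong Markov property gives
$$R_s(i,j)=\phi_{ij}(s)R_s(j,j),\qquad\phi_{ij}(s)=\mathbb E_i(1+s)^{-\zeta_j}.$$
The factor $\phi_{ij}$ lies in $[0,1]$ and is nonincreasing in $s$.

Let $s<s'$. Using $I-R_s=LR_s/s$, we have
$$R_{s'}-R_s=\Bigl(\frac1s-\frac1{s'}\Bigr)LR_sR_{s'}=\Bigl(1-\frac s{s'}\Bigr)(R_{s'}-R_sR_{s'}).\tag{6}$$
Each column of $R_{s'}$ is largest on the diagonal, so the last matrix has a nonnegative diagonal. Thus $R_s(j,j)$ is nondecreasing in $s$, and so is $\rho$. It follows that
$$R_{s'}(i,j)-R_s(i,j)\le\phi_{ij}(s')\bigl(R_{s'}(j,j)-R_s(j,j)\bigr)\le R_{s'}(j,j)-R_s(j,j).$$
The rows of $R_{s'}-R_s$ sum to zero, so $\|R_{s'}-R_s\|\le2(\rho(s')-\rho(s))$. Taking $s'=4s$ in (6), we obtain
$$\|LR_sR_{4s}\|\le\frac{8s}{3}\bigl(\rho(4s)-\rho(s)\bigr).$$
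The claim now follows from (4) and the identity
$$P^{2t}L=P^{2t}LR_sR_{4s}+P^{2t}L^2\Bigl(\frac{R_s}{s}+\frac{R_sR_{4s}}{4s}\Bigr).\qquad∎$$

Lemma 2 will handle the scales at which $t\,d(t)$ is bounded. For the other scales, define, for integers $\tau\ge1$,
$$G_\tau(j)=\sum_{r=0}^{\tau-1}P^r(j,j),\qquad \nu(\tau)=\frac1\tau\sum_jG_\tau(j).$$
From any starting point, the expected number of visits to $j$ during $\tau$ consecutive times is at most $G_\tau(j)$. This follows by stopping at the first such visit. In particular,
$$G_{4\tau}(j)\le4G_\tau(j),\qquad 0\le\nu(4\tau)\le\nu(\tau)\le N.\tag{7}$$

The next lemma is the core of the proof. Returning to a node after a long delay forces a large increment of the martingale. Its total variance is bounded, so the chain must spend much of its time at nodes to which it does not make such returns. This requires many of those nodes.

**Lemma 3.** *Let $t\ge1$ and $\delta=d(t)$, and suppose that $t\delta\ge1$ and $d(4t)\ge\delta/8$. Let $\tau$ be an integer with $\tau\ge2^{17}/(t\delta^2)$. Then:*

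1. *$N\tau\ge2^{-11}/\delta$.*
2. *If $\tau\delta\le2^{-6}$, then $\nu(\tau)-\nu(4\tau)\ge2^{-12}/(\tau\delta)$.*

*Proof.* Put $T=\lceil1/(16\delta)\rceil$, so that $T\le t$. Let
$$\mathcal U=\bigl\{j:\ \mathbb P_j(X_r=j\text{ for some }\tau\le r\le T)\le1/2\bigr\}.$$
For $j\in\mathcal U$, stopping at the first visit at or after time $\tau$ gives $G_T(j)\le G_\tau(j)+G_T(j)/2$. Hence
$$G_T(j)\le2G_\tau(j),\qquad j\in\mathcal U.\tag{8}$$

Use the martingale construction with $h=4t$. For $0\le v<2t$, monotonicity of $d$ and (4) give
$$\|w_v\|\le\delta,\qquad\|w_{v+1}-w_v\|=\|P^{4t-v-1}L^2g\|\le\delta^2.$$
For $0\le v<t$, define the events
$$A_v=\{W_v\ge\delta/16\},$$
$$B_v=\{|M_{v+r}-M_v|\ge r\delta/32\text{ for some }\tau\le r\le T\}.$$
Since $\mathbb EW_v\ge\delta/8$ and $W_v\le\delta$, we have $\mathbb P(A_v)\ge1/16$.

Suppose that $A_v$ occurs and that $X_{v+r}=X_v=j$ for some $1\le r\le T$. As $(r-1)\delta\le1/16$,
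$$M_{v+r}-M_v=\sum_{p=0}^{r-1}w_{v+p}(j)\ge r\Bigl(\frac\delta{16}-\frac{(r-1)\delta^2}{2}\Bigr)\ge\frac{r\delta}{32}.$$
The event $A_v$ depends only on $X_v$. The Markov property and the definition of $\mathcal U$ therefore give
$$\mathbb P(A_v,\ X_v\notin\mathcal U)\le2\,\mathbb P(B_v).\tag{9}$$

We bound $\mathbb P(B_v)$ by the Hájek–Rényi–Chow inequality [17]. For a square-integrable martingale $Z$ with $Z_0=0$, positive nonincreasing numbers $\beta_r$, and $\lambda>0$, it states that
$$\mathbb P\Bigl(\max_{1\le r\le T}\beta_r|Z_r|\ge\lambda\Bigr)\le\lambda^{-2}\sum_{r=1}^T\beta_r^2\,\mathbb E(Z_r-Z_{r-1})^2.$$
Take $Z_r=M_{v+r}-M_v$, $\beta_r=1/\max(r,\tau)$ and $\lambda=\delta/32$. Since $\sum_r\beta_r^2\le2/\tau$, (5) yields
$$\sum_{v<t}\mathbb P(B_v)\le\frac{2^{10}}{\delta^2}\sum_{r=1}^T\beta_r^2\sum_{v<t}\sigma_{v+r}^2\le\frac{2^{11}}{\delta^2\tau}\le\frac t{64}.$$
Together with (9), this shows that
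$$\sum_{v<t}\mathbb P(X_v\in\mathcal U)\ge\frac t{16}-\frac t{32}=\frac t{32}.$$

The times $0,\dots,t-1$ are covered by at most $2t/T$ intervals of length $T$. By (8), the left-hand side is therefore at most $(4t/T)\sum_{j\in\mathcal U}G_\tau(j)$. We conclude that
$$\sum_{j\in\mathcal U}G_\tau(j)\ge\frac T{128}\ge\frac{2^{-11}}\delta.\tag{10}$$

Statement 1) follows because $G_\tau(j)\le\tau$. Under the hypothesis of 2), we have $4\tau\le T$, so (8) gives $G_{4\tau}(j)\le2G_\tau(j)$ for $j\in\mathcal U$. Each such node contributes at least $G_\tau(j)/(2\tau)$ to $\nu(\tau)-\nu(4\tau)$. By (7), every other node contributes a nonnegative amount. Now (10) gives 2). ∎

*Proof of Theorem 1.* (Upper bound) For $l\ge0$, let $t_l=4^l$, $\delta_l=d(t_l)$ and $b_l=t_l\delta_l$. With $S=\sum_lb_l$, monotonicity of $d$ gives $\Lambda(P)\le2+3S$. Put
$$\mathcal K=\{l:\ d(4t_l)\ge\delta_l/8>0\},\qquad S'=\sum_{l\in\mathcal K}b_l.$$
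We have $b_{l+1}\le b_l/2$ for $l\notin\mathcal K$, and $b_{l+1}\le4b_l$ for all $l$. Hence $S\le b_0+S/2+4S'$. As $b_0\le2$, this gives
$$\Lambda(P)\le14+24S'.\tag{11}$$
For $l\in\mathcal K$, let $\tau_l$ be the smallest of $1,4,16,\dots$ that is at least $2^{17}/(t_l\delta_l^2)$. We divide $\mathcal K$ into three parts.

*Case 1: $b_l\le2^{25}$.* Apply Lemma 2 with $t=t_l$ and $s=s_l=20\cdot2^{25}/t_l$. Its left-hand side is at least $\delta_l/8$, and its last term is at most $\delta_l/16$. Therefore
$$b_l\le\frac{128}{3}\,t_ls_l\bigl(\rho(4s_l)-\rho(s_l)\bigr)\le2^{35}\bigl(\rho(4s_l)-\rho(s_l)\bigr).$$
Since $4s_{l+1}=s_l$, these nonnegative increments telescope. The contribution to $S'$ is at most $2^{35}N$.

*Case 2: $b_l>2^{25}$ and $\tau_l=1$.* Lemmas 3 and 1 give
$$2^{-11}/N\le\delta_l\le2^{-l}/\sqrt\gamma.$$
Thus $2^l\le2^{11}N/\sqrt\gamma$ and $b_l\le2^l/\sqrt\gamma$. Summing the geometric series, we find that the contribution is at most $2^{12}N/\gamma$.

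*Case 3: $b_l>2^{25}$ and $\tau_l>1$.* Minimality of $\tau_l$ gives
$$2^{17}\le\tau_lt_l\delta_l^2<2^{19}.\tag{12}$$
Hence $\tau_l\delta_l<2^{19}/b_l<2^{-6}$, and Lemma 3 yields
$$b_l\le2^{31}\bigl(\nu(\tau_l)-\nu(4\tau_l)\bigr).\tag{13}$$
Consider the indices of this case that share one value $\tau_l=\tau$. By (12), they satisfy
$$2^lK\le b_l<2^{l+1}K,\qquad K=(2^{17}/\tau)^{1/2}.$$
There are thus finitely many of them. If $l^*$ is the largest, their total contribution is at most $2^{l^*+2}K\le4b_{l^*}$. By (13), this is at most $2^{33}(\nu(\tau)-\nu(4\tau))$. Summing over $\tau=4,16,\dots$ and using (7), we obtain at most $2^{33}N$.

Inserting the three contributions into (11) and using $\gamma\le1/2$, we get
$$\Lambda(P)\le2^{40}N+2^{17}N/\gamma\le2^{40}N/\gamma.$$

(Lower bound) Take $P=\gamma I+(1-\gamma)\Pi$, where $\Pi$ is the cyclic shift. It has the eigenvalue $\lambda=\gamma+(1-\gamma)e^{2\pi\mathrm i/N}$, so $d(t)\ge|\lambda|^t|1-\lambda|$. Therefore
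$$\Lambda(P)\ge\frac{|1-\lambda|}{1-|\lambda|^2}=\frac1{2\gamma\sin(\pi/N)}\ge\frac N{2\pi\gamma}.\qquad∎$$

**Remark 1.** The bound carries over to continuous time. Let $L$ be the Laplacian of any digraph on $N$ nodes with constant nonnegative weights. For small $\varepsilon$, Theorem 1 applies to $I-\varepsilon L$ with $\gamma=1/2$. Letting $\varepsilon\to0$ and using Fatou's lemma gives
$$\int_0^\infty\|Le^{-tL}\|\,dt\le2CN.$$
Suppose that the graph has a spanning tree and that $\|\hat x(t)-x(t)\|\le c_0+c_1e^{-\alpha t}$. The argument of Theorem 2 then shows that the controller $\dot x=-L\hat x$ of [4] has consensus error at most $4CNc_0$, whatever the weights.

## IV. Protocol 3 under attacks

### A. Loss of safety

In [1, Remark 1], Protocol 3 is presented as a further resilient consensus algorithm. We do not contest the error bound given there, but we show that the safety condition fails. The *wheel* with $N\ge3$ regular agents consists of a directed ring $1\to2\to\dots\to N\to1$ and one malicious hub joined to each regular agent in both directions.

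**Theorem 3.** *Let all retained edges have a common weight $a$. Let the malicious agents keep their values strictly above all $x_i(k)$ and $\hat x_i(k)$, $i\in\mathcal R$, so that these values are always discarded.*

1. *Let $F=1$, $0<\theta\le1$, $N>1+1/\theta$ and $c_1<c_0/(N-1)$. The wheel is $(2,2)$-robust. There are a weight $a\in(0,1)$ and a nonempty open set of initial states from which, under (2) with either reference, all regular states tend to $+\infty$ at a linear rate.*
2. *Consider Protocol 3 with reference $\hat x_i(k)$ on the complete graph with $F\ge1$ malicious and $N\ge F+1$ regular agents. Suppose that $0<a<1/N$ and that $1/a$ is not an algebraic integer. Then the average of the regular states tends to $+\infty$ from every initial state whose entries are not all equal.*

*Proof.* 1) Take disjoint nonempty sets $\mathcal V_1,\mathcal V_2$, with the hub outside $\mathcal V_2$. Any nonempty proper subset of the ring contains a node whose two neighbors both lie outside that subset. This settles the case where the hub is also outside $\mathcal V_1$, and the case $|\mathcal V_2|=1$. Otherwise the hub belongs to $\mathcal X^2_{\mathcal V_1}$. Then either $\mathcal V_1$ is the hub alone, or $\mathcal V_2$ is a proper subset of the ring and $\mathcal X^2_{\mathcal V_2}\ne\emptyset$. So the wheel is $(2,2)$-robust.

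Define an increasing sequence by $\eta_0=0$ and $\eta_{p+1}=(1-a(1-\theta))\eta_p+a$. Choose $a$ and $m$ such that
$$\eta_{m-1}<1,\qquad\eta_m=\frac N{N-1}.\tag{14}$$
This is possible with $m=2$. Indeed, $\eta_1=a<1$, while $\eta_2=a(2-a(1-\theta))$ takes every value in $(0,1+\theta)$. For $\theta=1$ and $N\ge5$, one may also take $m=3$ and $a=N/(3N-3)$, so that all weights are at least $1/3$.

Start from $x_1<\dots<x_N$, with every gap $x_{i+1}-x_i$ in the interval
$$J=\Bigl(\frac{c_0+c_1}{N},\ \frac{c_0}{N-1}\Bigr).$$
Put $D=x_N(0)-x_1(0)$, so that $D/(N-1)\in J$.

Each agent $i\ge2$ discards the hub from above and its predecessor from below, and so does not move. Agent 1 discards the hub and retains agent $N$ as long as its reference is below $\hat x_N$. By (14),
$$x_1(p)=x_1(0)+\eta_pD,\qquad 0\le p\le m.$$
For $p<m$ the displacement is less than $D<c_0$, so there is no event. At $p=m$ it equals $ND/(N-1)>c_0+c_1$. Agent 1 then transmits the value $x_N(0)+D/(N-1)$.

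Now $x=\hat x$ again, the agents are in the order $2,\dots,N,1$, and all gaps lie in $J$. The argument repeats with the labels rotated. The smallest regular state thus increases by more than $c_0/N$ every $m$ steps.

2) Let $\hat V(k)$ be the range of the regular transmitted values. If no regular value were discarded, the inputs would sum to zero by symmetry. Only regular values below the reference are discarded, and each such removal increases the sum of the inputs. When $\hat V(k)>0$, an agent with the largest $\hat x_i(k)$ discards a smallest value. Hence
$$\sum_{i\in\mathcal R}x_i(k+1)\ge\sum_{i\in\mathcal R}x_i(k)+a\hat V(k).$$

Suppose that this sum does not tend to $+\infty$. Then $\sum_k\hat V(k)<\infty$. Since $|x_i(k+1)-x_i(k)|\le\hat V(k)$ and $c_0>0$, there are only finitely many events. Thus $\hat V$ is eventually constant, and so $\hat V(k)=0$ at some finite $k$.

Fix the sets $\mathcal M_i(\cdot)$ and the event times of this trajectory. By induction, $x(k)=Y(a)x(0)$ and $\hat x(k)=\hat Y(a)x(0)$. Here $Y$ and $\hat Y$ are matrices of polynomials with integer coefficients, their row sums are 1, and $Y(0)=\hat Y(0)=I$.

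The integer polynomial $\det\hat Y$ has constant term 1, so the reciprocals of its roots are algebraic integers. Hence $\hat Y(a)$ is invertible. It fixes the vectors with equal entries, and $\hat x(k)$ is such a vector. So $x(0)$ has equal entries, which is a contradiction. ∎

Statement 1) uses a specially chosen weight. Statement 2) excludes only countably many weights, and it admits every rational $a<1/N$ that is not a unit fraction.

In both cases, the attacker uses up the removals from above, so that the filter suppresses only downward corrections. Under Protocol 1 this is harmless, because an agent never passes the highest regular value. For $\theta>0$ it can, and the agents overtake one another indefinitely.

**Remark 2.** In the family (2), every $\theta>0$ is unsafe on some robust network, by Theorem 3. Every $\theta<1$ has exponential worst-case error without attacks, by Proposition 1. Thus no choice of $\theta$ has both properties, and the intermediate values have neither.

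### B. Exponential error

The linear bound of Theorem 2 is also lost under attack, even along bounded trajectories.

**Theorem 4.** *Let $F=1$, $c_1<c_0/9$, and let $N\ge12$ be a multiple of 3. There is a $(2,2)$-robust graph with $N$ regular agents and one malicious agent with the following property. Protocol 3, with weight $1/9$ on retained edges and either reference, has a periodic trajectory with consensus error at least $2^{N/3}c_0/72$. The malicious values are always discarded.*

*Proof.* Rescale so that $c_0=9$ and $c_1<1$. Arrange the regular agents in levels $0,1,\dots,H$ of three agents each, where $H=N/3-1$. The neighbors and initial values are as follows.

| Agents | Neighbors | Initial value |
|---|---|---|
| level $H$ | the other two agents of level $H$ | $1-2^{H-2}$ |
| level $l$, $2\le l<H$ | levels $l+1$ and $0$ | $1-2^{l-2}$ |
| level 1 | level 2 and the malicious agent | $-5$ |
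| level 0 | level 1 | $1$ |

The neighbors of the malicious agent are the agents of level $H$. The graph is obtained from the complete graph on level $H$ by adding nodes with three neighbors each and then adding edges. Hence it is $(2,2)$-robust. Agents in the same level will have equal states at all times.

Level $H$ never moves. Suppose that level 0 keeps the transmitted value 1. An agent of level $l$, $2\le l<H$, then retains two values at distance $2^{l-2}$ above its own and two at the same distance below. It does not move either. In particular, level 2 stays at 0.

Let $r$ be the current reference of level 1. The attack has period 15 and consists of two phases.

*Times $k=0,\dots,5$.* The malicious agent sends $6$ if $r\le0$ and $-6$ if $r>0$. Level 1 discards this value and retains all three zeros. Its state rises by $5/3$ per step. The displacement is $25/3<9$ after five steps and 10 after six, so it transmits the value 5 at time 6.

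*Times $k=6,\dots,14$.* The malicious agent sends $6$ if $r>0$ and $-6$ if $r<0$. Level 1 discards this value and one of the zeros. Its state is $5-10(k-6)/9$, which is never 0, so $r\ne0$. The displacement is $80/9<9$ after eight steps and 10 after nine, so it transmits $-5$ at time 15.

It remains to check that level 0 is silent. It receives three equal values and retains two of them, provided that they differ from its reference. In the first phase its input is $\frac29(-5-1)=-\frac43$. Its state $1-4k/3$ never equals $-5$ and reaches $-7$ at time 6. In the second phase its input is $\frac29(5-1)=\frac89$, and its state returns to 1 at time 15. Its displacement never exceeds 8, so it does not transmit.

The trajectory is therefore periodic. At multiples of 15, levels 0 and $H$ differ by $2^{H-2}=2^{N/3}c_0/72$. ∎

The attacker only shifts the time average of the value sent by level 1 from 0 to 1, and the upper levels amplify this bias. Along this trajectory the retained edges always contain a spanning tree of the regular agents. Hence Theorem 2 does not extend to time-varying weights on directed graphs.

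## V. Numerical example

Consider the seven-node wheel with $N=6$, $a=0.3$, $c_0=5.5$, $c_1=0$ and $x(0)=(1,2,3,4,5,6)$. The hub stays above all regular values. For Protocol 3, condition (14) holds with $m=4$. The exact values of $x_1(k)$ are listed below.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Protocol 1 | 1 | 2.5 | 3.55 | 4.285 | 4.7995 |
| Protocol 2 | 1 | 2.5 | 2.5 | 2.5 | 2.5 |
| Protocol 3 | 1 | 2.5 | 4 | 5.5 | 7 |

Under Protocols 1 and 2, no regular agent ever triggers an event, and the states remain in $[1,6]$. Under Protocol 3, agent 1 overtakes agent 6 at time 4 and transmits. The same then happens to agent 2, and so on. After 600 steps the regular states are $151,\dots,156$, although no agent has used a malicious value in an update.

## VI. Conclusion

The choice between an agent's current state and its last transmitted state changes the behavior of event-based consensus. With constant weights and no attack or filtering, the standard rule has worst-case error linear in the number of agents over all directed graphs with a spanning tree. The two protocols known to be safe have exponential worst-case error in the same setting. With MSR filtering and one malicious agent, the standard rule can lose both this accuracy and safety.

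The best constant in Theorem 1 remains open, and our proof leaves a wide gap between $1/(2\pi)$ and $2^{40}$. It would also be useful to know how much time variation in the weights of a directed graph the linear bound can tolerate.
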